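# The Price of Coordination in Multiplayer Contextual Bandits with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard margin and diversity conditions, one player can learn a linear contextual bandit with regret $O(\log T)$. We ask what these conditions give the information asymmetric teams of Chang and Lu (2025). With hidden actions alone, or private rewards alone, the minimax regret remains $\Theta(\log T)$. With both, we prove that it is $\Theta(\log^2T/\log\log T)$, already for two players with two actions each. The hard instances are those where miscoordination is cheap, because there it is difficult to notice. When it is expensive, the minimax regret of $m$ players is $\Theta(\log T\cdot\log m/\log\log m)$. In Chang and Lu's own model of independent contexts with a bounded density, our algorithm improves their $O(\sqrt T\log T)$ bound to $O(\log T)$.

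## 1 Introduction

In a linear contextual bandit, a learner sees one context vector per action and earns a noisy linear function of the vector it selects. The worst-case regret is of order $\sqrt T$. It falls to order $\log T$ when the contexts are random and diverse and the two best actions are rarely close to a tie [2, 10]. The last requirement is called the *margin condition*.

Chang and Lu [8] introduced a cooperative version in which $m$ players each choose one coordinate of a joint action. The players may be unable to see one another's actions (Problem A), rewards (Problem B), or both (Problem C). For Problems B and C they assume that the contexts have a bounded density, and they state a regret bound of order $\sqrt T\log T$.

The density serves to make near-ties rare, so that players with different estimates usually choose the same joint action. It is therefore a margin condition, and the natural benchmark is $\log T$. This raises three questions.

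1. Can a team attain $\log T$ regret in Chang and Lu's model?
2. Do margin and diversity alone give a team the single-player rate?
3. Must the regret grow with the number of players?

**Our Contribution.** The answers are yes, no and yes. We determine the following minimax rates under margin and diversity.

| Setting | Minimax regret |
|---|---|
| Problem A or B, fixed $m$ | $\Theta(\log T)$ |
| Problem C, fixed $m$ | $\Theta(\log^2T/\log\log T)$ |
| Problem C, miscoordination at near-ties has constant cost, $3\le m\le T$ | $\Theta(\log T\cdot\log m/\log\log m)$ |

One deterministic algorithm attains both rates for Problem C. For fixed $m$, it is optimal at every intermediate cost of miscoordination. Its bound depends on the number of actions only through the constants in the assumptions. The lower bounds allow shared randomness, a known context distribution, and arbitrary signalling through rewards.

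**Related Works.** Logarithmic regret under a margin condition is due to Goldenshluger and Zeevi [10]. Bastani, Bayati and Khosravi [2] showed that greedy play attains it when the contexts are diverse.

The three information structures originate in [7]. Among later works, Feng et al. [9] obtain $O(\log T)$ for Problems A and B and $O(\log^2T)$ for Problem C in heavy-tailed bandits without contexts. They ask whether that gap is real. Our separation uses contexts and does not settle their question. We know of no earlier lower bound separating Problem C from Problems A and B in the contextual model.

Signalling through rewards is well established in bandits with collisions [4], including with error-correcting codes [13, 15]. Our broadcast routine follows this idea. Verifying a message and retransmitting only on failure comes from feedback coding [14]. Here the verification is performed at near-ties, where it is almost free.

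Bubeck and Budzinski [6] and Liu and Sellke [12] prove coordination lower bounds in settings that exclude signalling, whereas we must account for its cost. Our first lower bound adapts the cut-and-paste idea of communication complexity [3]. Our second combines a count of pivotal players, as in the Margulis–Russo formula, with a score bound in the spirit of [1].

## 2 Preliminary

There are $m\ge2$ players, each with actions $\{0,\dots,K-1\}$, where $K\ge2$. In round $t$ all players see $X_t=(x_{t,a})_a$, which contains a vector in the unit ball of $\mathbb R^d$ for each joint action $a$. The arrays $X_t$ are i.i.d., but the vectors within an array may be dependent.

The players simultaneously choose the coordinates of $a_t$. Player $i$ then receives
$$r_t^i=\langle\theta^*,x_{t,a_t}\rangle+\eta_t^i,\qquad \|\theta^*\|\le1 .$$
The noise is standard Gaussian, independent across rounds and of the contexts. The loss and the regret are
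$$\ell_t(a)=\max_b\langle\theta^*,x_{t,b}-x_{t,a}\rangle,\qquad R_T=\mathbb E\sum_{t\le T}\ell_t(a_t).$$
The players may agree on a strategy and a random seed in advance. We include any private randomness in this seed, which can only help them.

**Problem A.** All players have the same noise and do not see each other's actions.

**Problem B.** The noise is independent across players. Each sees only its own rewards, together with all past actions.

**Problem C.** The noise is independent across players. Each sees only its own rewards and actions.

Let $\pi_\theta$ be the greedy policy, which selects the lexicographically first maximizer of $\langle\theta,x_{t,a}\rangle$.

**Definition 1.** An instance is *regular*, with constants $M\ge1$ and $\kappa>0$, if it satisfies the following.

- *Margin.* The gap $\Gamma_t$ between the two largest mean rewards has $\mathbb P(\Gamma_t\le\varepsilon)\le M\varepsilon$ for all $\varepsilon\ge0$.
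- *Diversity.* For every $\theta$ in the unit ball, the vector $x$ selected by $\pi_\theta$ has $\mathbb E\,xx^\top\succeq\kappa I$.

**Definition 2.** An instance has *stake* $g\in[0,1/4]$ if, for every $0<\varepsilon\le g$, the following event has probability at least $g\varepsilon$: two joint actions that differ in every coordinate both have loss at most $\varepsilon$, and all other joint actions have loss at least $g$.

Every instance has stake $0$, and stake $g$ implies every smaller stake. We write $\mathcal R^{\rm A}_T(m,g)$, $\mathcal R^{\rm B}_T(m,g)$ and $\mathcal R^{\rm C}_T(m,g)$ for the minimax regret over regular instances with stake $g$ and any $K$. Strategies may depend on $T,m,K,d,M,\kappa,g$.

The constants $C,C_1,C_2$ depend only on $d,M,\kappa$. The lower bounds assume $d\ge2$, $M\ge24$ and $\kappa\le1/(25(d+2))$. Throughout, $T\ge16$ and
$$L=\log T,\qquad \Lambda=\log\big(m\min\{1/g,T\}\big).$$

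### 2.1 Challenges under a Margin Condition

This subsection is informal. A shared estimate with error $e$ costs $O(e^2)$ per round, because it errs only at near-ties and those errors are cheap. Two different estimates at distance $e$ also disagree only at near-ties. But the resulting mixture of two good joint actions may be bad, and the cost can be of order $e$ per round. With $e\approx t^{-1/2}$, this is the difference between $\log T$ and $\sqrt T$.

The players should therefore hold exactly the same estimate and revise it from time to time. Suppose a revision costs $\Lambda$ and occurs whenever $t$ grows by a factor $\rho$. The regret is then about $(\rho+\Lambda)\log T/\log\rho$, whose minimum has order $\log T\cdot\Lambda/\log\Lambda$.

The difficulty is to identify the cost of a revision. An undetected disagreement lasts for about $g^{-2}$ miscoordinated rounds and costs about $1/g$. Any of the $m$ players can cause one. This suggests that a revision needs error probability about $g/m$ per player, at cost $\log(m/g)$.

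## 3 Main Results

### 3.1 Greedy Play in Epochs

Our algorithms start from $\theta_0=0$. In epoch $k$, all players follow $\pi_{\theta_k}$ for $n_k$ rounds. Each player $i$ computes the least-squares estimate from these rounds, taking $0$ if the Gram matrix is singular. It projects the estimate onto the unit ball and rounds each coordinate toward zero to a multiple of $n_k^{-1/2}$.

Call the result $\hat\theta^i$. It lies in the set $G_k$ of points of $n_k^{-1/2}\mathbb Z^d$ in the unit ball. The team then tries to adopt $\theta_{k+1}=\hat\theta^1$.

### 3.2 Asymmetry in Actions or in Rewards

With only one asymmetry, adopting the new estimate has constant expected cost. This gives our baseline.

**Theorem 3.** For $\mathrm P\in\{\mathrm A,\mathrm B\}$ and all $m,g$, we have $\mathcal R_T^{\rm P}(m,g)\le C\log T$. In all three problems, the minimax regret is at least $(c/m)\log T$ for $T\ge T_0(m)$, where $c>0$ is absolute.

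### 3.3 Asymmetry in Both Rewards and Actions

We use two routines. Each has a finite message set $W$, a reliability parameter $h\ge1$, and a code $\sigma:W\to\{0,1\}^N$ whose words differ pairwise in at least $N/4$ places. If $W$ contains the silence symbol $\bot$, then $\sigma(\bot)=0$. Greedy selection gives such a code whenever $N\ge8\log|W|$, because a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. The constant $C_2$ below is sufficiently large.

**`Broadcast`$(W,h)$.** Player 1 holds $w\in W$, and each player $i$ holds a reference vector $\phi^i$. The routine lasts $N=\lceil C_2(h+\log(m|W|))\rceil$ rounds, indexed here by $t$.

Each player $i$ plays its coordinate of $\pi_{\phi^i}$, except that player 1 adds $\sigma_t(w)$ to its action modulo $K$. Player $j$ calls a round *clear* if its two largest values $\langle\phi^j,x_{t,a}\rangle$ differ by at least $3\gamma/4$, where $\gamma=1/(2M)$. It computes
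$$Y_t=\mathbf 1\{\text{clear}\}\Big(\max_a\langle\phi^j,x_{t,a}\rangle-r_t^j-\gamma/4\Big)$$
and decodes a message $w'$ maximizing $\sum_t\sigma_t(w')Y_t$.

**`Test`$(W,h)$.** All players share a reference vector $\phi$, and player $i$ holds an input $w^i\in W$. Put
$$\varepsilon=\frac{g^3}{100ML},\qquad N=\lceil C_2g^{-2}(h+\log|W|)\rceil.$$
Compute losses with $\phi$ in place of $\theta^*$. A round is a *tie round* if two joint actions that differ in every coordinate have loss at most $3\varepsilon$, and all others have loss at least $g-2\varepsilon$. Name the two actions $b^0,b^1$ in lexicographic order.

In the $s$-th tie round, player $i$ plays its coordinate of $b^{\sigma_s(w^i)}$. In other rounds everyone follows $\pi_\phi$. The routine ends after $N$ tie rounds. Player 1 *rejects* if the average of $\max_a\langle\phi,x_{t,a}\rangle-r_t^1$ over those rounds exceeds $g/8$.

When the inputs agree, `Test` plays only nearly optimal actions. The team can therefore verify a short, unreliable broadcast at almost no cost. In the algorithm, $C_1$ is the constant of Lemma 8.

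> **Algorithm 1: `Greedy-Verify`**
>
> Set $n_0=\lceil4C_1L(16/\gamma)^2\rceil$ and $n_*=4C_1L/\varepsilon^2$, with $n_*=\infty$ if $g=0$.
>
> Epoch $k\ge1$ is *late* if $n_{k-1}\ge n_*$, and then $n_k=\lceil\Lambda\rceil n_{k-1}$. All other epochs are *early*, with $n_k=\lceil L\rceil n_{k-1}$ for $k\ge1$.
>
> In each epoch, play and estimate as in Section 3.1, and then do the following.
>
> **Early epoch.** Send $\theta_{k+1}$ by `Broadcast`$(G_k,3L)$ with $\phi^i=\hat\theta^i$.
>
> **Late epoch.** Use $\theta_k$ as every reference vector. Let $h_r=2^{r+1}\Lambda$. Let $W_r$ consist of $\bot$ and the points of $G_k$ within distance $e^{h_r}n_k^{-1/2}$ of $\theta_k$. Player 1 starts *alert*, and the others start with the guess $\bot$. Run stages $r=1,2,\dots$, ending with the first stage for which $h_r\ge3L$:
>
> 1. Let $w^1=\theta_{k+1}$ if $\theta_{k+1}\in W_r$, and $w^1=\bot$ otherwise.
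> 2. Run `Broadcast`$(W_r,h_r)$. Player 1 sends $w^1$ if alert and $\bot$ otherwise. A player who decodes a grid point makes that point its guess.
> 3. Run `Test`$(W_r,2h_r)$ on $w^1$ and the guesses. Player 1 is alert in the next stage exactly when it rejects or $w^1=\bot$.
>
> The other players adopt their final guesses, reading $\bot$ as $0$.

**Theorem 4.** For $2\le m\le T$ and every regular instance with stake $g\in[0,1/4]$, Algorithm 1 satisfies, in Problem C,
$$R_T\le C\log T\cdot\frac{\Lambda}{\log\Lambda}.$$

**Corollary 5.** Suppose, as in [8], that the vectors $x_{t,a}$ are independent with a common bounded density. Suppose also that $\theta^*\ne0$. Given an upper bound on the density and a positive lower bound on $\|\theta^*\|$, the players can attain $R_T=O(\log T)$ in Problem C. The constant depends on these bounds and on $d,m,K$.

### 3.4 Lower Bounds

**Theorem 6.** For every $m\ge2$ there are $c_m>0$ and $T_0(m)$ such that, for all $T\ge T_0(m)$ and $g\in[0,1/4]$,
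$$\mathcal R^{\rm C}_T(m,g)\ge c_m\log T\cdot\frac{\Lambda}{\log\Lambda}.$$
In particular, $\mathcal R_T^{\rm C}(m,0)=\Theta(\log^2T/\log\log T)$ for every fixed $m$.

**Theorem 7.** There are absolute constants $c>0$ and $T_0$ such that, for all $T\ge T_0$, $3\le m\le T$ and $g\in[0,1/4]$,
$$\mathcal R^{\rm C}_T(m,g)\ge c\log T\cdot\frac{\log m}{\log\log m}.$$
This matches Theorem 4 for every fixed $g>0$.

Both bounds use a randomized form of the diagonal coordination game that Chang and Lu introduce when discussing adversarial contexts. All proofs appear in Section 5.

## 4 Conclusions and Future Work

Under margin and diversity, either asymmetry alone preserves logarithmic regret. Together they multiply it by $\log T/\log\log T$. With a constant stake, the factor is instead $\log m/\log\log m$.

Our bounds match when $m$ is fixed and when $g>0$ is fixed. We have not determined the rate when $m$ and $1/g$ grow together, or the best dependence on $d$, $M$ and $\kappa$. The algorithm also needs to know the horizon and the constants in the assumptions.

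## 5 Supplementary Material

### 5.1 Concentration Lemmas

Each lemma holds conditionally on the history before the rounds it concerns.

**Lemma 8.** In a regular instance:

(a) The expected loss of $\pi_\theta$ in one round is at most $4M\|\theta-\theta^*\|^2$.

(b) If all players follow the same $\pi_\theta$ for $n$ rounds, then $\mathbb P(\|\hat\theta^i-\theta^*\|^2>C_1y/n)\le e^{-y}$ for all $y\ge1$. Hence $\mathbb E\|\hat\theta^i-\theta^*\|^2\le C/n$.

*Proof.* (a) The loss is at most $2\|\theta-\theta^*\|$, and it vanishes unless $\Gamma_t\le2\|\theta-\theta^*\|$.

(b) Apply Hoeffding's inequality to each entry of the Gram matrix. That matrix is at least $(\kappa n/2)I$, except with probability $2d^2e^{-c'n}$, where $c'=c'(d,\kappa)>0$. Gaussian tails give
$$\Big\|\sum_tx_{t,a_t}\eta_t^i\Big\|^2\le2dn(y+\log4d),$$
except with probability $e^{-y}/2$. Projection does not increase the error, and rounding adds at most $\sqrt{d/n}$. This proves the claim when $2d^2e^{-c'n}\le e^{-y}/2$. Otherwise $n\le Cy$, and the claim holds because the error is at most $2$. ∎

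**Lemma 9.** If $\|\phi^i-\theta^*\|\le\gamma/16$ for all $i$, then all listeners in `Broadcast`$(W,h)$ decode correctly with probability at least $1-e^{-h}$.

*Proof.* Fix a listener $j$. Every player estimates differences of means to within $\gamma/8$. A round with $\Gamma_t>\gamma$ is therefore clear, and this has probability at least $1/2$.

In a clear round, $\Gamma_t\ge5\gamma/8$ and every $\pi_{\phi^i}$ selects the optimal action. Given the contexts of such a round, the mean of $Y_t$ is at most $-3\gamma/16$ if $\sigma_t(w)=0$, and at least $5\gamma/16$ if $\sigma_t(w)=1$.

Thus the variables $(2\sigma_t(w)-1)Y_t$ have mean at least $3\gamma/32$. They are independent and sub-Gaussian with an absolute constant. The score of $w$ minus that of any other message is a sum of at least $N/4$ of them. A union bound gives error probability at most $m|W|e^{-c\gamma^2N}\le e^{-h}$. ∎

**Lemma 10.** Suppose the stake is $g>0$ and $\|\phi-\theta^*\|\le\varepsilon$. With probability at least $1-e^{-h}$, `Test`$(W,h)$ rejects exactly when the inputs are not all equal. Its expected regret is at most
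$$C\varepsilon N/g+2N\cdot\mathbf 1\{\text{the inputs are not all equal}\}.$$

*Proof.* True losses and losses computed from $\phi$ differ by at most $2\varepsilon$. By Definition 2, each round is a tie round with probability at least $g\varepsilon$. In a tie round, $b^0$ and $b^1$ have true loss at most $5\varepsilon$, and all other actions have true loss at least $g-4\varepsilon$.

The test statistic is the average true loss in the tie rounds, plus an error of at most $\varepsilon$, plus an $\mathcal N(0,1/N)$ variable. If the inputs agree, its noiseless part is at most $6\varepsilon\le g/16$.

If two inputs differ, their codewords differ in at least $N/4$ tie rounds. In each of these rounds the joint action is neither $b^0$ nor $b^1$, since those differ in every coordinate. The noiseless part is then at least $g/4-2\varepsilon\ge3g/16$. In both cases the error probability is at most $e^{-Ng^2/512}\le e^{-h}$.

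The expected duration is at most $N/(g\varepsilon)$. By Wald's identity and Lemma 8(a), the rounds other than tie rounds cost at most $4M\varepsilon N/g$ in expectation. The tie rounds cost at most $5\varepsilon N$ if the inputs agree, and at most $2N$ otherwise. ∎

### 5.2 Proofs of the Upper Bounds

**Proof of the upper bound in Theorem 3.** Take $n_k=2^k$. By Lemma 8, greedy play costs at most $C$ per epoch. In Problem A, all estimates coincide.

In Problem B, player 1 uses actions $0$ and $1$ to spell out the integer vector $\sqrt{n_k}\theta_{k+1}-\lfloor\sqrt{n_k}\theta_k\rfloor$. It uses a prefix-free code with $O(\log(2+|z|))$ bits for an integer $z$. The vector has second moment at most $C$, so this takes at most $C$ rounds in expectation. There are $O(\log T)$ epochs. ∎

**Proof of Theorem 4.** Note that $2<\Lambda\le2L$. We consider the epochs with $k=0$ or $n_{k-1}\le T$, letting them run past $T$ if necessary.

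Epoch $k$ *succeeds* if every $\hat\theta^i$ has squared error at most $4C_1L/n_k$ and all players adopt $\theta_{k+1}$. In analyzing epoch $k$, we restrict all probabilities and expectations to the event that the earlier epochs succeeded. That is, we multiply by its indicator.

By Lemma 8, the accuracy requirement fails with probability at most $mT^{-4}\le T^{-3}$. Greedy play costs at most $Cn_k/n_{k-1}$ for $k\ge1$, and at most $CL$ for $k=0$.

*Early epochs.* Accurate estimates are within $\gamma/16$ of $\theta^*$, by the choice of $n_0$. Also $\log(m|G_k|)\le CL$. The broadcast therefore lasts at most $CL$ rounds and, given accuracy, fails with probability at most $T^{-3}$. An early epoch costs at most $CL$.

*Late epochs.* Here $n_*\le T$, so $\Lambda=\log(m/g)$. Moreover $\|\theta_k-\theta^*\|\le\varepsilon\le\gamma/16$, so Lemmas 9 and 10 apply. By Lemma 8 and Markov's inequality,
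$$\mathbb P(\theta_{k+1}\notin W_r)\le e^{-2h_r}n_k\,\mathbb E\|\theta_{k+1}-\theta_k\|^2\le C\Lambda e^{-2h_r}\le Ce^{-h_r}.$$

Let $F_r$ be the event that some guess differs from $\theta_{k+1}$ after the broadcast of stage $r$. Suppose that $\theta_{k+1}\in W_r$, that this broadcast is decoded correctly, and that the preceding test, if any, was correct.

- If player 1 is alert, everyone receives $\theta_{k+1}$.
- If player 1 is not alert, the preceding test certified that everyone held $\theta_{k+1}$, and everyone keeps it.

So $F_r$ does not occur in either case, and $\mathbb P(F_r)\le Ce^{-h_r}$. In particular, the last stage fails with probability at most $CT^{-3}$.

Outside $F_r$, all inputs to the test of stage $r$ equal $\theta_{k+1}$. Player 1 is therefore alert in stage $r+1$ with probability at most $\mathbb P(F_r)+e^{-2h_r}\le Ce^{-h_r}$.

We have $\log(m|W_r|)\le Ch_r$. The broadcast of stage $r$ costs at most $Ch_r$ when player 1 is alert. Otherwise everyone follows $\pi_{\theta_k}$, and its expected cost is at most $C\varepsilon^2h_r$. The test has $N\le Ch_r/g^2$. All stages together thus cost at most
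$$Ch_1+\frac{C\varepsilon}{g^3}\sum_rh_r+\frac C{g^2}\sum_rh_re^{-h_r}\le C\Lambda .$$
Here we used $\sum_rh_r\le16L$ and $e^{-h_r/2}\le e^{-2\Lambda}\le g^2$. A late epoch costs at most $C\Lambda$.

*Summation.* The number of early epochs is at most
$$2+\frac{\log\min\{n_*,T\}}{\log L}\le C\Big(1+\frac\Lambda{\log L}\Big).$$
The number of late epochs is at most $1+L/\log\Lambda$. Some epoch fails with probability at most $CT^{-2}$, and the regret is never more than $2T$. Therefore
$$R_T\le CL\Big(1+\frac{\Lambda}{\log L}\Big)+C\Lambda\Big(1+\frac L{\log\Lambda}\Big)+C\le\frac{CL\Lambda}{\log\Lambda}.\qquad∎$$

**Proof of Corollary 5.** Let $A=K^m$. The given bounds yield a number $B\ge1$ that bounds the density of $\langle v,x_{t,a}\rangle$, both for unit vectors $v$ and for $v=\theta^*$.

A union bound over pairs gives the margin condition with $M=A^2B$. For a unit vector $v$, all $A$ values $|\langle v,x_{t,a}\rangle|$ exceed $1/(4AB)$ with probability at least $1/2$. This gives diversity with $\kappa=1/(32A^2B^2)$.

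Let $q_1,q_2$ be quantiles of $\langle\theta^*,x_{t,a}\rangle$ at levels $1-2/A$ and $1-1/A$. Then $q_2-q_1\ge1/(AB)$. For $\varepsilon\le1$, partition $[-1,1]$ into at most $3/\varepsilon$ intervals of length at most $\varepsilon$. By Cauchy–Schwarz, the means of $(0,\dots,0)$ and $(1,\dots,1)$ both exceed $q_2$ and lie in the same interval with probability at least $\varepsilon/(3A^2)$.

Independently, all other means lie below $q_1$ with probability $(1-2/A)^{A-2}\ge e^{-2}$. The instance thus has stake $1/(25A^2B)$, and Theorem 4 applies with $\Lambda$ bounded in $T$. ∎

### 5.3 Proofs of the Lower Bounds

Constants in this section are absolute. We use Pinsker's inequality, the chain rule for KL divergence, and two standard inequalities that hold for every event $E$:
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{1}$$
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{2}$$
The first follows from data processing. The second is the Bretagnolle–Huber inequality ([5]; see [11, Theorem 14.2]).

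#### The instance

Take $K=2$ and $0<g\le1/4$. Call a joint action *mixed* unless it is $\mathbf 0=(0,\dots,0)$ or $\mathbf 1=(1,\dots,1)$. Define its *outcome* by
$$s(\mathbf 0)=0,\qquad s(\mathbf 1)=1,\qquad s(a)=(1+a_1)/3\ \text{ for mixed }a.$$
Let $Z_t$ be uniform on $[-1/2,1/2]$. Let $\zeta_t$ be independent of $Z_t$ and uniform on the ball of radius $1/5$. For $u\in[-1/2,1/2]$, set
$$\theta^*=\tfrac12e_1+ue_2,\qquad x_{t,a}=\zeta_t-\Big(\tfrac12s(a)Z_t+2g\mathbf 1\{a\text{ mixed}\}\Big)e_1+\tfrac14s(a)e_2 .$$
These vectors have norm at most $1$. The mean rewards are
$$\mu^u_t(a)=\langle\theta^*,\zeta_t\rangle+\tfrac14s(a)(u-Z_t)-g\mathbf 1\{a\text{ mixed}\}.$$
They depend on $a$ only through its outcome, and $|\partial_u\mu_t^u(a)|\le1$.

The optimal action is $\mathbf 1$ if $Z_t<u$ and $\mathbf 0$ if $Z_t>u$. Every other action satisfies
$$\tfrac1{12}|u-Z_t|\le\ell^u_t(a)-g\mathbf 1\{a\text{ mixed}\}\le\tfrac14|u-Z_t|.\tag{3}$$
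So losses are at most $1/2$, the margin condition holds with $M=24$, and the instance has stake $g$. Greedy choices do not depend on $\zeta_t$, whose covariance is $I/(25(d+2))$. Hence diversity holds as well.

Each context vector here has a bounded density. The hypothesis of Corollary 5 that fails is that the vectors are i.i.d. across joint actions.

#### Windows

Fix a strategy. Write $P_u$ for the law of a run and $R_u(I)$ for its expected regret in a time interval $I$. Let $\bar R$ be the total regret averaged over uniform $u\in[-1/2,1/2]$. It suffices to bound $\bar R$ from below.

Given $H>0$ and an integer $2\le\rho\le T^{1/4}$, a *window* is an interval $I=(t_1,n]$, where $n\in[\sqrt T,T]$ is a power of $\rho$ and $t_1=n/\rho$. The windows are disjoint, and their number $N_\rho$ is at least $\log T/(4\log\rho)$.

For a window and $u\in[-1/2,0]$, put
$$\Delta=\sqrt{H/n},\qquad u'=u+\Delta.$$
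In every application we will have $\Delta\le1/2$ and $n\Delta\ge1000$. Call $(I,u)$ *cheap* if $R_u(I)+R_{u'}(I)\le H/12000$.

For uniformly random $(I,u)$, the mean of $R_u(I)+R_{u'}(I)$ is at most $4\bar R/N_\rho$. Consequently,
$$\mathbb P\big((I,u)\text{ is cheap}\big)\le\tfrac12\quad\Longrightarrow\quad\bar R\ge\frac{cH\log T}{\log\rho}.\tag{4}$$

For two outcome sequences on the same contexts, let $\alpha_t$ be the loss of the first under $u$, and let $\beta_t$ be the loss of the second under $u'$. A *conflict* is a round of $I$ in which the first outcome is $0$ and the second is $1$.

**Lemma 11.** Let $(I,u)$ be cheap. Consider two random outcome sequences up to round $n$ on the same contexts. Suppose their laws, jointly with the contexts, are within total variation $\delta$ of $P_u$ and $\delta'$ of $P_{u'}$, respectively. Then, with probability at least $0.8-\delta-\delta'$,
$$\sum_{t\in I}(\alpha_t+\beta_t)\le H/600\quad\text{and there are at least }n\Delta/16\text{ conflicts}.$$

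*Proof.* By Markov's inequality, both loss sums are at most $H/1200$, except with probability $0.1+\delta+\delta'$.

The number of $t\in I$ with $Z_t\in[u+\Delta/3,u+2\Delta/3]$ is binomial with mean at least $n\Delta/6$. By Chebyshev's inequality it is at least $n\Delta/8$, except with probability $0.1$.

By (3), each such round is a conflict or has $\alpha_t+\beta_t\ge\Delta/36$. There are at most $36H/(600\Delta)=0.06\,n\Delta$ rounds of the second kind. ∎

**Proof of the lower bound in Theorem 3.** Take $g=1/4$, $H=1/m$, $\rho=2$ and $\sqrt T\ge10^6m$. In any of the three problems, the first $n$ rounds satisfy $\mathrm{KL}(P_u\|P_{u'})\le mn\Delta^2/2=1/2$. The total variation distance is thus at most $1/2$.

If $(I,u)$ were cheap, we could use a single run under $P_u$ as both sequences in Lemma 11. That run would conflict with itself with positive probability, which is impossible. Now apply (4). ∎

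#### Small stakes

**Lemma 12.** In Problem C, suppose $H=\log(1/g)/(200m)\ge1$, $\rho=\lceil\log(1/g)\rceil$ and $n\ge10^6g^{-4}$. Then $(I,u)$ is not cheap.

*Proof.* Suppose it is cheap. Define a law $Q$ on two runs, with joint actions $a_t$ and $b_t$. They share the seed, all contexts, and all rewards through round $t_1$, generated under $u$. After that, the first run continues under $u$ and the second under $u'$, with independent noise.

The law of the second run differs from $P_{u'}$ only in how the first $t_1$ rounds are generated. Their total variation distance is at most
$$\tfrac12\sqrt{mt_1\Delta^2}=\tfrac12\sqrt{mH/\rho}\le0.1.$$

*The spliced team.* Take player 1 from the second run and the other players from the first. Their joint action is
$$\tilde a_t=(b_{t,1},a_{t,2},\dots,a_{t,m}).$$
Define $Q'$ like $Q$, except that after round $t_1$ these $m$ players receive rewards with mean $\mu_t^u(\tilde a_t)$. In Problem C, a player's action depends only on the seed, the contexts and its own rewards. Under $Q'$, the spliced team is therefore a run with law exactly $P_u$.

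Let $J=\lceil g^{-2}\rceil$, so that $J\le n\Delta/16$. Let $\tau$ be the first round of $I$ at which either the running sum of $\alpha_t+\beta_t$ over $I$ exceeds $H$, or $\tilde a_t$ has been mixed $J$ times in $I$. Put $\tau=n$ if neither occurs.

Let $E$ be the event that $\tilde a_t$ is mixed $J$ times in $(t_1,\tau]$. Every conflict makes $\tilde a_t$ mixed, so Lemma 11 gives $Q(E)\ge0.7$.

*The divergence.* If $Z_t\notin[u,u']$ and $\alpha_t=\beta_t=0$, then $\tilde a_t$ is optimal under $u$. Otherwise (3) gives $|u-Z_t|\le12(\alpha_t+\beta_t)+\Delta$. In both cases,
$$\ell^u_t(\tilde a_t)\le3(\alpha_t+\beta_t)+\Delta+g\mathbf 1\{\tilde a_t\text{ mixed}\}.$$
The optimal means under $u$ and $u'$ differ by at most $\Delta$. So both $\mu_t^u(a_t)$ and $\mu_t^{u'}(b_t)$ differ from $\mu_t^u(\tilde a_t)$ by at most
$$4(\alpha_t+\beta_t)+2\Delta+g\mathbf 1\{\tilde a_t\text{ mixed}\}.$$
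Since $\alpha_t+\beta_t\le1$, the chain rule for the histories stopped at $\tau$ gives
$$\begin{aligned}\mathrm{KL}(Q\|Q')&\le\frac m2\,\mathbb E_Q\sum_{t_1<t\le\tau}\Big(48(\alpha_t+\beta_t)+12\Delta^2+3g^2\mathbf 1\{\tilde a_t\text{ mixed}\}\Big)\\&\le\frac m2\big(48(H+1)+12H+6\big)\le57mH .\end{aligned}$$

By (1), $Q'(E)\ge e^{-100mH}=\sqrt g$. On $E$, the spliced team loses at least $gJ\ge1/g$ during $I$. Hence $R_u(I)\ge g^{-1/2}\ge H$, contradicting cheapness. ∎

**Proof of Theorem 6.** Use the instance with stake $g'=\max\{g,T^{-1/10}\}$, which also has stake $g$. For large $T$ we have $g'\le1/4$, and every window has $n\ge\sqrt T\ge10^6(g')^{-4}$. Moreover,
$$\log(1/g')\le\Lambda\le\log m+10\log(1/g').$$
If $\log(1/g')\ge200m$, then Lemma 12 and (4) give $\bar R\ge(c/m)\log T\cdot\Lambda/\log\Lambda$. Otherwise $\Lambda$ is bounded in terms of $m$, and Theorem 3 suffices. ∎

#### Many players

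Now take $g=1/4$ and $m_0\le m\le T$, where $m_0$ is a large absolute constant. Put
$$H=\tfrac16\log m,\qquad\rho=\lceil\log^9m\rceil,\qquad t_0=\lfloor n/m^2\rfloor .$$
Let $D(v)$ be the expected number of mixed rounds in $(t_0,n]$ under $P_v$.

By round $t_1$, the team as a whole has enough data to distinguish $u$ from $u'$. The first step of the next proof shows that it cannot pool those data without many mixed rounds.

**Lemma 13.** In Problem C, suppose that $D(u)$, $D(u')$ and the average of $D$ over $[u,u']$ are all at most $\log^3m$. Then $(I,u)$ is not cheap.

*Proof.* The *record* of a run consists of the seed, the contexts through round $n$, all rewards through round $t_0$, and the outcomes in $(t_0,n]$. The *initial record* omits the outcomes after $t_1$.

For $j\ge2$, define the *$j$-muted run* using the same seed, contexts and noise. In this run, after round $t_0$, the environment replaces player $j$'s action by player 1's. Player $j$ continues to receive rewards and choose actions. The record of the muted run is independent of $(\eta_t^j)_{t>t_0}$.

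Let $E_j$ be the event that, in some round of $(t_0,n]$, player $j$ is the only player whose choice differs from player 1's. Before the first such round, the true and muted runs have the same outcomes and rewards. So $E_j$ is the same event in both runs, and outside $E_j$ their records agree. Each mixed round has at most one sole dissenter, which gives
$$\sum_{j\ge2}P_v(E_j)\le D(v).\tag{5}$$

*Step 1: the initial records under $u$ and $u'$ are close.* Let $F$ be an event of the initial record. Differentiating the Gaussian likelihood gives
$$\frac{d}{dv}P_v(F)=\mathbb E_v\Big[\mathbf 1_F\sum_{i=1}^m\sum_{t\le t_1}\xi_t\eta_t^i\Big],$$
where $\xi_t=\langle e_2,x_{t,a_t}\rangle\in[-1,1]$. The terms with $t\le t_0$ or $i=1$ are orthogonal. Their sum has $L^2$ norm at most $\sqrt{mt_0+t_1}\le\sqrt{2t_1}$.

For $j\ge2$, let $S_j=\sum_{t_0<t\le t_1}\xi_t\eta_t^j$. Let $F'$ and $S_j'$ be the counterparts of $F$ and $S_j$ in the $j$-muted run. The muted record determines $F'$ and the coefficients of $S_j'$, so independence gives $\mathbb E_v[\mathbf 1_{F'}S'_j]=0$. Also $\mathbf 1_FS_j=\mathbf 1_{F'}S_j'$ outside $E_j$. Therefore
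$$|\mathbb E_v[\mathbf 1_FS_j]|\le\mathbb E_v\big[\mathbf 1_{E_j}(|S_j|+|S_j'|)\big].$$

Both sums are martingales with conditionally Gaussian increments of variance at most $1$. Each has second moment at most $t_1$. Each exceeds $y=2\sqrt{t_1\log m}$ in absolute value with probability at most $2/m^2$. By Cauchy–Schwarz, the right side above is at most $2yP_v(E_j)+2\sqrt{2t_1}/m$.

Summing over $j$ and using (5),
$$\Big|\frac d{dv}P_v(F)\Big|\le C\sqrt{t_1\log m}\,\big(1+D(v)\big).$$
Integrate over $[u,u']$. The total variation distance between the two initial records is at most
$$C\sqrt{H\log m/\rho}\,\log^3m\le C/\sqrt{\log m}\le0.05.$$

*Step 2: some player cannot follow the team.* Suppose $(I,u)$ is cheap. By (5), some $j\ge2$ satisfies
$$p:=P_u(E_j)+P_{u'}(E_j)\le\frac{2\log^3m}{m-1}\le m^{-1/2}.$$
The initial records of the $j$-muted runs under $u$ and $u'$ are within total variation $0.05+p$. Couple them maximally, conditionally on shared contexts. Then extend each to a full record according to its own conditional law.

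Apply Lemma 11 with $\delta+\delta'\le p$. With probability at least $0.75-2p\ge1/2$, the initial records agree, $\sum_I(\alpha_t+\beta_t)\le H/600$, and there is a conflict. Fix such a pair of records and a conflict round.

Conditionally on either record, player $j$'s rewards in $(t_0,n]$ are independent Gaussians of variance $1$. Their means under the two records differ by at most $\Delta$ through round $t_1$, and by at most $\alpha_t+\beta_t+\Delta$ in $I$. The KL divergence between the two conditional laws is therefore at most
$$n\Delta^2+\sum_I(\alpha_t+\beta_t)^2\le\tfrac32H=\tfrac14\log m .$$

The two records share the seed, the contexts and the rewards through $t_0$. So player $j$'s choice in the conflict round is the same function of its later rewards under both records. Under the first record all other players choose $0$, and choosing $1$ causes $E_j$. Under the second record all other players choose $1$, and choosing $0$ causes $E_j$.

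By (2), the two conditional probabilities of $E_j$ sum to at least $\frac12m^{-1/4}$. Averaging over the coupling gives $p\ge\frac14m^{-1/4}$. For $m>256$, this contradicts $p\le m^{-1/2}$. ∎

**Proof of Theorem 7.** An instance with stake $1/4$ has every smaller stake. Theorem 3 covers $m<m_0$, so let $m\ge m_0$. We may assume $\bar R\le\log T\log m$, since otherwise there is nothing to prove.

A mixed round costs at least $1/4$. Each round belongs to at most $3\log m/\log\rho$ of the intervals $(t_0,n]$. The average over windows of $\int_{-1/2}^{1/2}D(v)\,dv$ is thus at most
$$4\cdot\frac{3\log m}{\log\rho}\cdot\frac{\bar R}{N_\rho}\le48\log^2m .$$

For uniformly random $(I,u)$, each of the three quantities in Lemma 13 consequently has mean at most $96\log^2m$. By Markov's inequality, that lemma applies with probability at least $1-288/\log m\ge1/2$. Now (4) yields
$$\bar R\ge\frac{cH\log T}{\log\rho}\ge c'\log T\cdot\frac{\log m}{\log\log m}.\qquad∎$$
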